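# Concentration of Measure for Exponentially Mixing Deterministic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning from one trajectory of a chaotic system rest on concentration inequalities of McDiarmid type. These are known under structural hypotheses such as the existence of a Young tower, and it has been suggested that exponential decay of correlations might suffice. We determine exactly how much concentration it provides for conservative systems. Let $v(n)$ be the largest variance of a function of $n$ consecutive states that is $\frac1n$-Lipschitz in each of them. McDiarmid's inequality would give $v(n)=O(1/n)$.

We prove that $\sum_k v(2^k)<\infty$ for every exponentially mixing $C^2$ map preserving a smooth volume. This is optimal: every summable sequence is eventually dominated by $v(2^k)$ for some conservative $C^r$ diffeomorphism that is exponentially mixing of all orders, and also for some exponentially mixing flow. The upper bound comes from a general concentration inequality, which covers attractors as well, assumes no hyperbolic structure, and is governed by a single statistic of the linearized dynamics.

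**Keywords:** Exponential Mixing • Concentration Inequalities • Shadowing • Statistical Learning Theory

## 1 Introduction

Generative models of turbulent or otherwise chaotic systems are often fitted to the output of one long simulation. The only randomness in such data is the initial condition. The recent paper [1] obtains rates for generative adversarial learning in this situation. It replaces independence by the inequality of Chazottes and Gouëzel [8], according to which separately Lipschitz functions of a trajectory are subgaussian whenever the system has an aperiodic Young tower [22] with exponential tails.

A tower is a strong hypothesis. Among other things it excludes neutral directions, and hence every flow sampled at a fixed time step. The outlook of [1] therefore proposes deriving a McDiarmid inequality, in particular in continuous time, from the exponential decay of correlations. Chazottes had earlier asked for concentration inequalities for partially hyperbolic systems [5, Section 6.3].

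The existing results start from a specific structure, such as a tower [6, 8] or a finitary coding [7]. Similarly, the recent derivation of higher-order mixing in [24] assumes exponential tails for the Pesin sets. The closest result that uses mixing alone is the theorem of Dolgopyat, Kanigowski and Rodriguez Hertz [11] that exponentially mixing conservative diffeomorphisms are Bernoulli. For the quantity $v(n)$ of the abstract, it gives $v(n)\to0$ without further information.

This article settles the question for conservative systems (Theorem 4.7). A nonnegative sequence $(a_k)$ is an eventual lower bound for $v(2^k)$ in some exponentially mixing conservative system if and only if it is summable. For instance, $v(n)\ge(\log n)^{-2}$ can hold for all large $n$, whereas $v(n)\ge(\log n)^{-1}$ cannot. Thus McDiarmid's inequality does not follow from exponential mixing, in discrete or continuous time, but a universal weaker law does.

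We also identify what controls the loss. The *Lyapunov defect* measures how far finite-time volume growth is from being additive along an orbit. Theorem 4.1 bounds the fluctuations of every separately Lipschitz observable in terms of this defect. The main step is to show that small random kicks can be inserted into an orbit while hardly changing its distribution. Exponential mixing then makes the past and the future almost independent. No invariant manifolds are constructed.

Several ingredients have predecessors. We use least squares shadowing [19], and the importance of whether shadowing orbits are statistically typical is discussed in [16]. Our determinant estimate is related to the Thouless formula as used in [9], and the dyadic recursion is a nonlinear version of the one in [17]. The examples are generalized $T,T^{-1}$ transformations [10]. Their cocycles draw on [4, 13, 20, 21], and we detect the failure of concentration through entropy, as Marton and Shields do [15].

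## 2 An Exponentially Mixing Data Model

### 2.1 Assumptions and Notation

We write $\|f\|_{\rm Lip}$ for the sum of the supremum norm and the Lipschitz constant. Unless stated otherwise, the constants $C,c>0$ depend only on the system.

**Assumption 2.1 (exponentially mixing attractor).**
The map $T:\mathbb R^d\to\mathbb R^d$ is $C^2$ with bounded first and second derivatives, $U$ is a bounded open set with $\overline{T(U)}\subset U$, and $\mu$ is an invariant probability measure on $U$. There is $\gamma>0$ such that
$$\Bigl|\int f\cdot g\circ T^m\,dx-\int f\,dx\int g\,d\mu\Bigr|\le Ce^{-\gamma m}\|f\|_{\rm Lip}\|g\|_{\rm Lip}\tag{1}$$
for all $m\ge1$ and all Lipschitz $f,g$ with $f=0$ outside $U$. We fix a Lipschitz probability density $\rho$ that vanishes outside $U$.

Conditions of this kind are studied in [2]. The *data process* is $X_t=T^tX_0$ with $X_0\sim\mu$. We also use $Y_t=T^tY_0$ with $Y_0\sim\rho$.

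**Assumption 2.2 (exponentially mixing conservative system).**
A $C^2$ map $T_0$ of a closed manifold $M$ preserves a probability measure $\mu$ with smooth positive density, and
$$|\operatorname{Cov}_\mu(f,g\circ T_0^m)|\le Ce^{-\gamma m}\|f\|_{\rm Lip}\|g\|_{\rm Lip}.$$

**Remark 2.3 (conservative systems as attractors).**
Embed $M$ in some $\mathbb R^d$, and let $\pi:U\to M$ be the nearest point projection of a thin tubular neighborhood. Put $T=T_0\circ\pi$ on $U$, extend it to $\mathbb R^d$ by a cutoff, and choose $\rho$ with $\pi_*(\rho\,dx)=\mu$. Integration over the fibers gives $\pi_*(f\,dx)=\bar f\mu$ with $\|\bar f\|_{\rm Lip}\le C\|f\|_{\rm Lip}$, so (1) holds. In this way we regard Assumption 2.2 as a special case of Assumption 2.1.

**Definition 2.4 (concentration function).**
A function $K(x_0,\dots,x_{n-1})$ is *separately Lipschitz with coefficients* $L=(L_t)$ if it is $L_t$-Lipschitz in $x_t$ for each $t$. We write $|L|^2=\sum_tL_t^2$. The *concentration function* is
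$$v(n)=\sup\bigl\{\operatorname{Var}K(X_0,\dots,X_{n-1})\;:\;K\text{ has coefficients }L_t=1/n\bigr\}.$$

The sequence $n^2v(n)$ is nondecreasing, so $v$ is controlled by its values at powers of two. As in [1], $\|Z\|_{\rm vp}^2$ denotes the least $\sigma^2$ with $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{s^2\sigma^2/2}$ for all real $s$. Then $\|\cdot\|_{\rm vp}$ is a seminorm, and it is bounded by a constant times the subgaussian Orlicz norm $\|\cdot\|_{\psi_2}$. McDiarmid's inequality is the statement $\|K\|_{\rm vp}\le C|L|$.

### 2.2 The Lyapunov Defect

**Definition 2.5 (Lyapunov defect).**
For $x\in\mathbb R^d$ and integers $0\le a\le t\le b$, put
$$\Phi(a,b)=\log\det\sum_{j=0}^{b-a}DT^j(T^ax)^\top DT^j(T^ax),\qquad \Delta(a,t,b)=\Phi(a,t)+\Phi(t,b)-\Phi(a,b).$$
The *Lyapunov defect* is $D_n(x)=\max_{0\le t\le n}\Delta(0,t,n)$. As a random variable, $D_n$ means $D_n(Y_0)$.

The quantity $\Phi(0,n)/2n$ is a finite-time version of the sum of the positive Lyapunov exponents. The defect is large when some direction is first contracted and then expanded again.

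To relate it to shadowing, put $A_t=DT(T^tx)$ and
$$\mathcal L(u_0,\dots,u_n)=(u_{t+1}-A_tu_t)_{0\le t<n},\qquad H=\mathcal L\mathcal L^\top,\qquad \Lambda=(2+\|DT\|_\infty)^2 .$$
The matrix $H$ is positive definite and block tridiagonal, with $\|H\|\le\Lambda$. The number $\|H^{-1}\|^{1/2}$ is the least norm of a right inverse of $\mathcal L$.

**Lemma 2.6 (defect and linear shadowing).**

1. $\Delta(a,t,b)$ is nonnegative and does not decrease when $[a,b]$ is enlarged.
2. $\Delta(0,t+1,n)\ge\Delta(0,t,n)-d\log\Lambda$.
3. $\Lambda^{-1}e^{D_n/d}\le\|H^{-1}\|\le nd\Lambda^{d-1}e^{D_n}$.

*Proof.* Write $\mathcal L=(-B\mid E)$, where $B$ acts on $u_0$ and $E$ is unipotent. The blocks of $E^{-1}B$ are $DT^j(x)$, $1\le j\le n$. Hence
$$\det H=\det\bigl(I+(E^{-1}B)^\top E^{-1}B\bigr)=e^{\Phi(0,n)}.$$
In the same way, $e^{\Phi(a,b)}$ is the principal minor of $H$ with block indices $a\le t<b$. Assertion 1 now follows from the Hadamard–Fischer inequality $\det H_{I\cup J}\det H_{I\cap J}\le\det H_I\det H_J$.

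By definition, $\Phi(0,t+1)\ge\Phi(0,t)$. By assertion 1, adding one step at either end of an interval increases $\Phi$ by at most $d\log\Lambda$. This gives assertion 2.

Jacobi's identity for complementary minors gives, for the diagonal blocks of $H^{-1}$,
$$\log\det (H^{-1})_{tt}=\Phi(0,t)+\Phi(t+1,n)-\Phi(0,n).$$
This lies between $\Delta(0,t+1,n)-d\log\Lambda$ and $\Delta(0,t+1,n)$. The first bound gives the left inequality in assertion 3. All eigenvalues of $(H^{-1})_{tt}$ are at least $\Lambda^{-1}$, so by the second bound they are at most $\Lambda^{d-1}e^{D_n}$. Now use $\|H^{-1}\|\le\operatorname{tr}H^{-1}$. ∎

**Proposition 2.7 (square summability of the defect).**
Under Assumption 2.2, we have $\sum_k4^{-k}\,\mathbb E D_{2^k}^2<\infty$.

*Proof.* Lemma 2.6(2) and $\Delta(0,n,n)=0$ imply
$$D_n^2\le 2d\log\Lambda\sum_{t}\Delta(0,t,n).$$
Put $\phi_n=\int\Phi(0,n)\,d\mu\ge0$. By invariance and Lemma 2.6(1),
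$$\int\Delta(0,t,n)\,d\mu=\int\Delta(n-t,n,2n-t)\,d\mu\le 2\phi_n-\phi_{2n}.$$
Therefore $n^{-2}\int D_n^2\,d\mu\le C\bigl(\frac{\phi_n}{n}-\frac{\phi_{2n}}{2n}\bigr)$, which telescopes along $n=2^k$.

It remains to pass from $\mu$ to $\rho$. For $y\in U$ and $j\ge1$ we have $DT^j(y)=DT^j(\pi y)B_y$, where $B_y$ equals $D\pi(y)$ on the tangent space at $\pi y$ and the identity on the normal space. Both $B_y$ and its inverse are uniformly bounded. Hence $\Phi(0,t)$ differs at $y$ and $\pi y$ by at most a constant, and so does $D_n$. ∎

## 3 Decoupling the Past from the Future

For $w=(w_0,\dots,w_{n-1})\in(\mathbb R^d)^n$, define the kicked orbit by $Y^w_0\sim\rho$ and $Y^w_{t+1}=T(Y_t^w)+w_t$.

**Lemma 3.1 (shadowing in distribution).**
Let Assumption 2.1 hold and let $\delta>0$. Put $\kappa=C_0n^3e^{2\delta}|w|$, where $C_0$ is a sufficiently large constant. There is a coupling such that
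$$\mathbb P\Bigl(\sum_{t=0}^n|Y_t-Y_t^w|>\kappa\Bigr)\le\mathbb P(D_n\ge\delta)+\kappa .$$

*Proof.* We may assume $\kappa<1$. On $(\mathbb R^d)^{n+1}$ define
$$F(y)=(y_{t+1}-T(y_t))_{0\le t<n}.$$
Orbits form the level set $F=0$, and kicked orbits form the level set $F=w$. The derivative $DF$ is bounded and Lipschitz, uniformly in $n$.

Let $G=\{x:D_n(x)<\delta\}$ and $s=(nd\Lambda^{d-1}e^\delta)^{-1/2}$. By Lemma 2.6(3), the smallest singular value of $DF$ is at least $s$ at the orbit of any $x\in G$. On the open set where this singular value exceeds $s/2$, consider the $C^1$ vector field
$$V=DF^\top(DF\,DF^\top)^{-1}w .$$
It satisfies
$$DF\cdot V=w,\qquad |V|\le 2|w|/s,\qquad |\operatorname{div}V|\le Cn|w|s^{-4}\le\kappa/2 .$$
In unit time, its flow changes the smallest singular value by at most $C|w|/s<s/4$. Its time-one map $\Psi$ is therefore defined near the orbit of every $x\in G$. This map is injective, its Jacobian is at least $e^{-\kappa/2}$, and $F\circ\Psi=F+w$.

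The change of variables $y\mapsto(y_0,F(y))$ is a diffeomorphism with Jacobian one. In these variables, $\Psi$ has the form $(x,z)\mapsto(\psi_z(x),z+w)$. Consequently $\psi=\psi_0$ is injective on $G$, and $\det D\psi\ge e^{-\kappa/2}$. The kicked orbit starting at $\psi(x)$ is within Euclidean distance $2|w|/s$ of the orbit of $x$. In particular, the sum of the distances between their states is at most $\kappa$.

Now pair $x\in G$ with $\psi(x)$, using the density $\min\{\rho(x),\rho(\psi x)\det D\psi(x)\}$. Both marginals are dominated by $\rho$. Since $\rho$ is Lipschitz and $U$ is bounded, the total mass is at least
$$\mathbb P(Y_0\in G)-\kappa/2-C|w|/s\ge\mathbb P(Y_0\in G)-\kappa .$$
Complete this pairing to a coupling in any way. ∎

The next theorem shows that the data, observed at finite precision, is absolutely regular on finite horizons. This is the dependence condition behind the blocking arguments of learning theory [23].

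Let $\widetilde X_t=X_t+\xi_t$, where the $\xi_t$ are uniform on $[-\eta,\eta]^d$, $0<\eta\le1$, and independent of each other and of $X_0$. Let $\beta_n(t,m)$ be the total variation distance between the law of $(\widetilde X_{[0,t)},\widetilde X_{[t+m,n)})$ and the product of its two marginals.

**Theorem 3.2 (absolute regularity on finite horizons).**
Let Assumption 2.1 hold. There is a power of two $b$ such that, for all $t,m\ge1$ with $t+m\le n$,
$$\beta_n(t,m)\le3\,\mathbb P(D_{bn}\ge cm)+Cn^3\eta^{-1}e^{-cm}.$$

*Proof.* Adding the noise to two deterministic sequences $x,x'$ produces laws at total variation distance at most $C\eta^{-1}\sum_j|x_j-x_j'|$. We use this twice.

First, by (1) and Kantorovich duality, $Y_{(b-1)n}$ can be coupled to $X_0$ at mean distance $Ce^{-\gamma(b-1)n}$. Since $T$ is Lipschitz, we can fix $b$ so large that
$$\mathbb E\sum_{j<n}|Y_{(b-1)n+j}-X_j|\le Ce^{-n}.$$
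At the cost $C\eta^{-1}e^{-n}$ in total variation, we may thus work with this window of $Y$. Put $t'=(b-1)n+t$.

Second, let $c=\min\{1,\gamma/(8d+9)\}$ and $\epsilon=\epsilon_0e^{-4cm}$, where $\epsilon_0<\operatorname{dist}(T(U),U^c)$ is fixed. Choose a probability density $\varphi$ supported in the ball of radius $\epsilon$, with $\|\varphi\|_{\rm Lip}\le C\epsilon^{-d-1}$. Let $w_{t'-1}$ and $w_{t'+m-1}$ be independent with density $\varphi$, and let all other kicks vanish. Apply Lemma 3.1 with horizon $bn$ and $\delta=cm$, conditionally on $w$. The noisy versions of $Y$ and $Y^w$ are then at total variation distance at most
$$\mathbb P(D_{bn}\ge cm)+Cn^3\eta^{-1}e^{-cm}.$$

Given $Y_0^w=x$, the density of $Y^w_{t'+m}$ at $z\in U$ is, by (1),
$$\int\varphi(y-T^{t'}x)\,\varphi(z-T^my)\,dy=(\varphi*\mu)(z)+O(\epsilon^{-2d-2}e^{-\gamma m}).$$
The error is $O(e^{-cm})$, uniformly in $x$ and $z$. The states of $Y^w$ before $t'$ are functions of $Y_0^w$, and those from $t'+m$ on are functions of $Y^w_{t'+m}$. Their joint law is therefore within $Ce^{-cm}$ of a product measure.

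Finally, a law within distance $\alpha$ of some product measure is within $3\alpha$ of the product of its own marginals. ∎

**Corollary 3.3 (splitting a trajectory in half).**
Let Assumption 2.1 hold and let $n$ be even. Let $X'_{[0,n)}$ consist of two independent copies of $X_{[0,n/2)}$. There is a coupling, with a random $\tau\in\{0,\dots,n/2\}$, such that
$$|X_t-X_t'|\le2\sqrt d/n\qquad\text{for }t\notin[n/2,\,n/2+\tau),$$
and
$$\|\tau\|_2\le C(\|D_{bn}\|_2+\log n),\qquad \|\tau\|_{\psi_2}\le C(\|D_{bn}\|_{\psi_2}+\sqrt n).$$

*Proof.* We use Goldstein's maximal coupling [12]. Any two random sequences in a Polish space can be coupled so that they agree from a time $\tau$ on, where, for every $m$, $\mathbb P(\tau>m)$ equals the total variation distance between their laws after the first $m$ terms are deleted.

Take $\eta=1/n$ and set $\widetilde X_t=0$ for $t\ge n$. Apply the theorem to the sequence $(\widetilde X_{[0,n/2)},\widetilde X_{n/2+m})_{m\ge0}$ and its analogue for $X'$. This gives $\tau\le n/2$ and
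$$\mathbb P(\tau>m)=\beta_n(n/2,m)\le3\,\mathbb P(D_{bn}\ge cm)+Cn^4e^{-cm}.$$
Both norm bounds follow. Finally, draw $X$ and $X'$ from their conditional laws given their noisy versions. ∎

## 4 Quantitative Estimates of Concentration

### 4.1 A General Concentration Inequality

**Theorem 4.1 (concentration in terms of the defect).**
Let Assumption 2.1 hold, and let $K=K(X_0,\dots,X_{n-1})$ be separately Lipschitz with coefficients $L$. Then
$$\sqrt{\operatorname{Var}K}\le C|L|\Bigl(1+\sum_{2^j\le4bn}2^{-j/2}\|D_{2^j}\|_2\Bigr),\tag{2}$$
$$\|K\|_{\rm vp}\le C|L|\sum_{2^j\le4bn}\bigl(1+2^{-j/2}\|D_{2^j}\|_{\psi_2}\bigr).\tag{3}$$

*Proof.* Let $\|\cdot\|_*$ be either the standard deviation or $\|\cdot\|_{\rm vp}$. Extend $L$ by zero to $\mathbb Z$. For a finite interval $I$, let $\sigma(I)$ be the supremum of $\|K'\|_*$ over all functions $K'$ of a stationary trajectory indexed by $I$ that have coefficients $(L_t)_{t\in I}$. Then $\sigma(\{t\})\le CL_t$.

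Let $L_t^*$ be the largest average of $L$ over an interval containing $t$. The Hardy–Littlewood inequality gives $|L^*|\le C|L|$.

Suppose $|I|=2^k$, with halves $I',I''$, and let $t(I)$ be the first point of $I''$. If the two halves of the trajectory were independent, conditioning on one of them would give $\|K'\|_*^2\le\sigma(I')^2+\sigma(I'')^2$. By Corollary 3.3, making them independent changes $K'$ by at most $C(\tau+1)L^*_{t(I)}$. Hence
$$\sigma(I)\le\sqrt{\sigma(I')^2+\sigma(I'')^2}+e_kL^*_{t(I)}.$$
Here $e_k=C(\|D_{b2^k}\|_2+k)$ for the standard deviation, and $e_k=C(\|D_{b2^k}\|_{\psi_2}+2^{k/2})$ for the variance proxy.

Choose $J$ minimal with $2^{J-1}\ge n$. For $0\le u<2^{J-1}$, subdivide $[-u,2^J-u)\supset[0,n)$ dyadically. Iterating the last inequality, with the triangle inequality in $\ell^2$ at each level, gives
$$\|K\|_*\le C|L|+\sum_{k=1}^Je_k\Bigl(\sum_{|I|=2^k}(L^*_{t(I)})^2\Bigr)^{1/2}.$$
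If $u$ is uniformly distributed, a given integer is one of the points $t(I)$ of level $k$ with probability at most $2^{1-k}$. Averaging over $u$ therefore yields $\|K\|_*\le C|L|(1+\sum_{k\le J}2^{-k/2}e_k)$, which gives (2) and (3). ∎

**Example 4.2 (partially hyperbolic systems).**
Let $T_0$ in Assumption 2.2 be a diffeomorphism with a partially hyperbolic splitting $E^s\oplus E^c\oplus E^u$. We can solve $\mathcal Lu=w$ forwards on $E^s$ and the normal bundle, and backwards on $E^u$.

1. If $\|DT_0^n|E^c\|$ grows at most polynomially, we also solve forwards on $E^c$. Lemma 2.6(3) gives $D_n=O(\log n)$. Thus $\operatorname{Var}K\le C|L|^2$ and $\|K\|_{\rm vp}\le C|L|\log(2n)$. This covers sampled exponentially mixing conservative Anosov flows.

2. Suppose only that $\dim E^c=1$. We solve on $E^c$ forwards or backwards according to the sign of the central exponent. Then $D_n\le C(\log(2n)+M_n)$, where $M_n$ is the largest absolute centered sum of the Hölder function $\log\|DT_0|E^c\|$ over a subinterval of $[0,n)$. Exponential mixing extends to Hölder functions by approximation, so the Rademacher–Menshov inequality gives $\|M_n\|_2\le C\sqrt n\log(2n)$. Hence $\operatorname{Var}K\le C|L|^2\log^4(2n)$, whatever the central exponent.

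For conservative systems, no hypothesis on the defect is needed to obtain the following bound.

**Theorem 4.3 (universal concentration).**
Under Assumption 2.2, we have $\sum_kv(2^k)<\infty$. Equivalently, $\sum_nv(n)/n<\infty$.

*Proof.* By Proposition 2.7, the sequence $d_j=2^{-j}\|D_{2^j}\|_2$ belongs to $\ell^2$. With $L_t=2^{-k}$, inequality (2) gives
$$\sqrt{v(2^k)}\le C2^{-k/2}+C\sum_{j\le k+\log_2(4b)}2^{(j-k)/2}d_j .$$
The right-hand side belongs to $\ell^2$ by Young's convolution inequality. ∎

### 4.2 Systems with Slow Concentration

We now show that Theorem 4.3 cannot be improved. The first ingredient is a matrix cocycle along which, with prescribed frequency, a vector escapes expansion for a long time in both time directions. It is constructed in Appendix A. For $A:\mathbb T^2\to SL_2(\mathbb R)$, we write $A^{(t)}$, $t\in\mathbb Z$, for the cocycle it generates over a given automorphism $S$. We write $R_\psi$ for the rotation by the angle $\psi$, and $|Z|$ for the area of $Z$.

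**Proposition 4.4 (cocycles with prescribed cancellations).**
For every integer $r\ge2$ there are a hyperbolic automorphism $S$ of $\mathbb T^2$ and constants $\lambda>1$, $C_r$ with the following property. For every nonnegative summable sequence $(a_k)$ there is $\psi:\mathbb T^2\to\mathbb R$ with $\|\psi\|_{C^r}\le C_r$ such that $A=\operatorname{diag}(\lambda,\lambda^{-1})R_\psi$ satisfies:

1. Its top Lyapunov exponent $\operatorname{Ly}(A)$ is at least $0.95\log\lambda$.
2. For all large $n=2^k$ there is a set $Z_k$ with $|Z_k|\ge a_k/(128n)$ and $S^jZ_k\cap Z_k=\varnothing$ for $0<|j|\le n$.
3. For each $\omega\in Z_k$ there is a unit vector $e$ with $|A^{(t)}(\omega)e|\le\lambda^{n/100}$ for all $|t|\le n$.

The second ingredient is a form of Katok's entropy argument [14].

**Lemma 4.5 (covering and entropy).**
Let a continuous map $T$ of a compact manifold preserve an ergodic measure $\mu$ of finite entropy $h$, and let $h'<h$. Put
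$$\bar d_n(x,y)=\frac1n\sum_{t<n}\operatorname{dist}(T^tx,T^ty).$$
There is $\epsilon>0$ such that, for large $n$, any union of at most $e^{h'n}$ balls of $\bar d_n$-radius $\epsilon$ has measure at most $1/2$.

*Proof.* Put $3\kappa=h-h'$. Take a finite partition with null boundaries and entropy rate greater than $h-\kappa$. Choose $\eta>0$ such that Hamming balls of radius $3\eta n$ contain at most $e^{\kappa n}$ names. Choose $\epsilon'>0$ such that the $\epsilon'$-neighborhood $W$ of the boundaries has measure less than $\eta$.

Call a point typical if it visits $W$ at most $2\eta n$ times before time $n$ and its name of length $n$ has probability at most $e^{-(h-\kappa)n}$. By the theorems of Birkhoff and Shannon–McMillan, the measure of the typical points tends to one.

Let $\epsilon=\eta\epsilon'/2$. Two typical points in one $\epsilon$-ball have names that differ in at most $3\eta n$ places. The typical part of the union thus has measure at most $e^{h'n+\kappa n-(h-\kappa)n}=e^{-\kappa n}$. ∎

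**Theorem 4.6 (every summable rate occurs).**
Let $r\ge2$ be an integer and let $(a_k)$ be nonnegative and summable. There is a volume-preserving $C^r$ diffeomorphism, exponentially mixing of all orders, with $v(2^k)\ge a_k$ for all large $k$. The same lower bound holds for the time-one map of an exponentially mixing volume-preserving $C^r$ flow. In both cases the manifold is closed and depends only on $r$.

*Proof.* It suffices to prove $v(2^k)\ge ca_k$, since we may first replace $(a_k)$ by a summable sequence that dominates it by a factor tending to infinity. In particular, we may use any metric equivalent to a Riemannian one.

**Step 1: The system.** Take $S,A$ from Proposition 4.4. Let $\Gamma$ be a cocompact lattice in $G=SL_3(\mathbb R)$, and equip $\mathcal X=G/\Gamma$ with the metric induced by a right-invariant one. Put
$$\widehat A(\omega)=\begin{pmatrix}\lambda^2&0\\0&\lambda^{-1}A(\omega)\end{pmatrix},\qquad
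T(\omega,x_1,\dots,x_N)=(S\omega,\widehat A(\omega)x_1,\dots,\widehat A(\omega)x_N).$$
This is a volume-preserving $C^r$ diffeomorphism of $\mathbb T^2\times\mathcal X^N$. In the maximum metric, it has a Lipschitz constant $\Lambda_1$ that depends only on $r$. Fix $N$ with $\Lambda_1^2\le\lambda^{N/10}$.

**Step 2: Mixing.** The diagonal action of $G$ on $\mathcal X^N$ is ergodic by the Howe–Moore theorem, and has a spectral gap by property (T). By [3, Theorem 1.1], correlations of any order between translates of smooth functions therefore decay exponentially in the minimal distance between the translating elements. Mollification extends this to Lipschitz functions.

Since $\|\widehat A^{(t)}(\omega)\|\ge\lambda^{2t}$ for $t\ge0$, this estimate applies in the fibers, uniformly in $\omega$. Up to an error exponentially small in the minimal time gap, a correlation for $T$ thus equals the corresponding correlation of the fiber averages under $S$. The map $S$ is exponentially mixing of all orders, and hence so is $T$.

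**Step 3: Entropy.** The adjoint action of $\widehat A$ preserves the block decomposition
$$\mathfrak{sl}_3=\mathfrak u^+\oplus\mathfrak u^-\oplus\mathbb R\oplus\mathfrak{sl}_2 .$$
It acts on $\mathfrak u^+$ by $\lambda^3A^{-\top}$, which is expanding with determinant $\lambda^6$. It acts on $\mathfrak u^-$ by the contraction $\lambda^{-3}A$, trivially on $\mathbb R$, and by $\operatorname{Ad}A$ on $\mathfrak{sl}_2$. Pesin's entropy formula gives
$$h\ge N(6\log\lambda+2\operatorname{Ly}(A))\ge7.9\,N\log\lambda .$$

**Step 4: A set with few orbits.** For large $n=2^k$, put
$$E_k=\bigcup_{0.5n\le t_0\le0.51n}S^{-t_0}Z_k\times\mathcal X^N .$$
The union is disjoint, so $\mu(E_k)\ge ca_k$. We claim that, for fixed small $\epsilon$ and large $k$, the set $E_k$ is covered by $\lambda^{7.7Nn}$ balls of radius $\epsilon$ in the metric $\max_{0\le t\le n+1}\operatorname{dist}(T^t\cdot,T^t\cdot)$.

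Fix $\omega$ with $S^{t_0}\omega\in Z_k$, and let $e$ be the corresponding unit vector. Let $P$ multiply $e$ by $\lambda^{n/4}$ and $e^\perp$ by $\lambda^{-n/4}$, and put $Q=A^{(t_0)}(\omega)^{-1}P$. For $0\le t\le n+1$ we have $|t-t_0|\le0.51n$, and thus
$$\|A^{(t)}(\omega)Q\|=\|A^{(t-t_0)}(S^{t_0}\omega)P\|\le2\lambda^{0.26n}.$$
Consider the set of $Y\in\mathfrak{sl}_3$ with $\|\operatorname{Ad}(\widehat A^{(t)}(\omega))Y\|\le\epsilon/4$ for all these $t$. It contains the product of

- a set of volume $c_\epsilon\lambda^{-6n}$ in $\mathfrak u^+$;
- a fixed ball in $\mathfrak u^-\oplus\mathbb R$;
- the image under $\operatorname{Ad}Q$ of a ball of radius $c_\epsilon\lambda^{-0.52n}$ in $\mathfrak{sl}_2$.

Since $\operatorname{Ad}Q$ preserves volume, the set has volume at least $c_\epsilon\lambda^{-7.56n}$. For $Y$ in this set, the fiber orbits of $x$ and $\exp(Y)x$ stay within $\epsilon/4$. By a packing argument, $C_\epsilon\lambda^{7.56Nn}$ orbits therefore approximate all orbits over $\omega$ to within $\epsilon/2$.

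It suffices to let $\omega$ range over a net of mesh $\epsilon\Lambda_1^{-n-1}/2$ in the base of $E_k$. Such a net needs at most $C_\epsilon\Lambda_1^{2n}\le C_\epsilon\lambda^{0.1Nn}$ points. This proves the claim.

**Step 5: The observable.** Take $\epsilon$ from Lemma 4.5 with $h'=7.7N\log\lambda$, and define
$$K(x_0,\dots,x_{n-1})=\min\Bigl\{\frac\epsilon2,\ \inf_{z\in E_k}\frac1n\sum_{t<n}\operatorname{dist}(x_t,T^tz)\Bigr\}.$$
Its coefficients are $1/n$, and it vanishes with probability at least $ca_k$. By Step 4 with radius $\epsilon/2$ and Lemma 4.5, it equals $\epsilon/2$ with probability at least $1/2$. Hence $\operatorname{Var}K\ge c\epsilon^2a_k$.

**Step 6: Continuous time.** Suspend $S$ under a smooth roof function with values in $[1,1.01]$, chosen so that two periods have an irrational ratio. The result is a topologically mixing, volume-preserving $C^\infty$ Anosov flow in dimension three. Such a flow is exponentially mixing by [18].

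During each return, move the fiber along the path from the identity to $\widehat A(\omega)$ obtained by replacing $(\lambda,\psi)$ by $(\lambda^s,s\psi)$, $0\le s\le1$. Parametrize $s$ smoothly, keeping it constant near both ends of the return. This defines a volume-preserving $C^r$ flow with return map $T$. It is exponentially mixing by the argument of Step 2. By Abramov's formula, its time-one map has entropy at least $h/1.01\ge7.8N\log\lambda$.

Replace $E_k$ by the set of points reached from it in time at most one. A time interval of length $n$ then involves at most $n+1$ returns. In Step 4, refine the base net by a factor $1/n$ to keep the return times aligned, and add a net in the flow direction. This costs only a polynomial factor, so the covering bound $\lambda^{7.7Nn}$ persists. Step 5 now applies unchanged. ∎

### 4.3 The Main Result

Theorems 4.3 and 4.6 combine into the following characterization.

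**Theorem 4.7 (the concentration implied by exponential mixing).**
Let $r\ge2$ be an integer and let $(a_k)$ be a nonnegative sequence. The following are equivalent.

1. $\sum_ka_k<\infty$.
2. Some exponentially mixing conservative $C^2$ map has $v(2^k)\ge a_k$ for all large $k$.
3. Some conservative $C^r$ diffeomorphism that is exponentially mixing of all orders has this property.
4. The time-one map of some exponentially mixing conservative $C^r$ flow has this property.

In particular, given any sequence $\epsilon_n\to0$, there is such a system with $v(n)\ge\epsilon_n$ for infinitely many $n$.

## 5 Consequences for Generative Learning

Call a training procedure *stable* if the risk $R_n$ of its output is separately Lipschitz in the $n$ training states, with coefficients $C/n$. The procedure may depend on the order of the data. By Theorem 4.3, every stable procedure satisfies $R_{2^k}-\mathbb ER_{2^k}\to0$ almost surely, for every exponentially mixing conservative system. By Theorem 4.6, stability alone yields no better bound on the variance of $R_n$.

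Generative adversarial learning depends on the data only through time averages. For this reason it survives the failure of McDiarmid's inequality, as a classical second moment argument shows.

**Proposition 5.1 (adversarial learning without a tower).**
Let Assumption 2.2 hold and let $g:M\to[0,1]^p$ be Lipschitz. Suppose that $g_*\mu$ has a positive $C^{k,\alpha}$ density with $k>2-\alpha+p/2$. Let $\widehat\mu_n$ be the distribution learned from $g(X_0),\dots,g(X_{n-1})$ in the Hölder model of [1]. Then, almost surely,
$$d_{\rm JS}(g_*\mu,\widehat\mu_n)=O(n^{-1/2}\log^2n).$$

*Proof.* Put $S_n=\sum_{t<n}(\delta_{g(X_t)}-g_*\mu)$. The error decomposition and the estimate for the noise samples in [1] give, almost surely,
$$d_{\rm JS}(g_*\mu,\widehat\mu_n)\le n^{-1}\sup_\xi|S_n(\log\xi)|+O(\sqrt{\log n/n}).$$
Here $\xi$ ranges over the discriminators, whose logarithms are bounded in $C^{k-1,\alpha}$. These logarithms extend to a bounded family in a periodic Sobolev space $H^s$ with $s>1+p/2$.

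Applying exponential mixing to each Fourier mode gives
$$\mathbb E\|S_{a+n}-S_a\|_{H^{-s}}^2\le Cn\sum_{j\in\mathbb Z^p}(1+|j|)^{2-2s}\le Cn .$$
The Rademacher–Menshov inequality yields $\mathbb E\max_{n\le2^i}\|S_n\|_{H^{-s}}^2\le Ci^22^i$. The assertion follows from Markov's inequality and the Borel–Cantelli lemma. ∎

## 6 Conclusions and Outlook

Exponential mixing implies exactly one general bound on the concentration function of a conservative system, namely summability over dyadic scales. Better bounds follow from control of the Lyapunov defect, which can be evaluated from the Jacobians along a simulation.

Three questions remain open. First, inequality (3) loses a logarithmic factor, so it does not recover [8] in the presence of a tower. Second, Theorem 4.1 covers dissipative attractors, but Theorem 4.3 does not, because Proposition 2.7 uses the invariance of a smooth measure. Third, our examples have high dimension and arbitrarily high but finite smoothness. We do not know whether analyticity, or a small dimension, forces more concentration.

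## Appendix A: Construction of the Cocycle

We prove Proposition 4.4. For $0<\theta<1$, put $\Theta=\operatorname{diag}(1,\theta)$, $B=\Theta R_\psi$ and $\lambda=\theta^{-1/2}$. Then $A=\lambda B$ and $\|B\|=1$. Write
$$B_{[i,j)}(\omega)=B(S^{j-1}\omega)\cdots B(S^i\omega).$$
The functions $F_j=-\log\|B_{[0,j)}\|$ are nonnegative and superadditive. Define the *loss*
$$\delta(\psi)=\lim_j\frac1j\int F_j=\sup_j\frac1j\int F_j=\log\lambda-\operatorname{Ly}(A).$$
It is lower semicontinuous in $\psi$. The maximal inequality for nonnegative superadditive processes states that
$$\bigl|\{\sup\nolimits_jF_j/j>u\}\bigr|\le\delta(\psi)/u .\tag{4}$$

### A.1 Two Elementary Inequalities

**Lemma A.1 (averaging and concatenation).**

1. If $p$ is a matrix polynomial of degree at most $m$ and $0<\eta\le1$, then
$$\frac1\eta\int_1^{1+\eta}\log\|p(z)\|\,dz\ge\log\|p(0)\|-m\log(8e/\eta).$$
2. If $P,Q,R$ are $2\times2$ matrices of norm at most one, then $\|PQR\|\ge\|PQ\|\,\|QR\|-|\det Q|$.

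*Proof.* **Assertion 1:** Pass to a matrix coefficient attaining $\|p(0)\|$ and factor it as $\|p(0)\|\prod_i(1-z/z_i)$. If $|z_i|\ge4$, the corresponding factor has modulus at least $1/2$. Otherwise, the average logarithm of its modulus is at least $\log(\eta/2e)-\log4$.

**Assertion 2:** For vectors of length at most one,
$$|(u^\top Qv)(u'^\top Qv')-(u^\top Qv')(u'^\top Qv)|\le|\det Q|.$$
Take $u=P^\top a$ and $v=Rb$, with unit vectors $a,b,u',v'$ chosen so that the second product equals $\|PQ\|\|QR\|$. ∎

### A.2 The Initial Cocycle

Let $S_0$ be the cat map and $q\ne0$ a point homoclinic to $0$. Let $Q(\rho)$ be the square of side $2\rho$ centered at $q$, with sides along the two orthogonal eigendirections. Fix $\rho_0$ so small that $Q(10\rho_0)$ is embedded and $S_0^jq\notin Q(3\rho_0)$ for $j\ne0$. Put $Q_*=Q(\rho_0/1000)$.

Choose a smooth $\psi_0$ supported in $Q_*$, with values in $[0,\pi/2)$ away from $q$, such that
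$$\psi_0(\omega)=\pi/2-|\omega-q|^{2r+2}\qquad\text{near }q .$$
Set
$$\delta_0=1+\log(8e)-\int\log\cos\psi_0<\infty,\qquad \delta_1=160\,\delta_0/\rho_0^2 .$$
Let $S$ be a power of $S_0$, with eigenvalues $e^{\pm\chi}$, where $\chi$ is so large that
$$2(\|\psi_0\|_{C^1}+1)\rho_0\sum_{i\ge t}e^{-\chi i}\le\tfrac12e^{-4\delta_1t}\qquad\text{for all }t\ge1.\tag{5}$$

The product $B_{[0,j)}$ is a polynomial of degree at most $j$ in $\theta$. For $\psi=\psi_0$ and $\theta=0$, its norm is at least $\prod_{i<j}\cos\psi_0(S^i\omega)$. By Lemma A.1(1) and Fatou's lemma, every small interval $[\theta_0,2\theta_0]$ thus contains a $\theta$ with $\delta(\psi_0)\le\delta_0-1$. We fix such a $\theta$, small enough for the requirements below. These requirements depend only on $r$.

Call $\psi$ *admissible* if it vanishes outside $Q_*$, $\|\psi-\psi_0\|_{C^r}\le1$ and $\delta(\psi)\le\delta_0$.

Replacing $a_k$ by $\sum_{j\ge k}1.1^{k-j}(a_j+j^{-2})$, we may assume $a_k\ge k^{-2}$ and $a_{k+1}\le1.1a_k$. For large $k$, put $\rho_k^2=a_k2^{-k}$, so that $\rho_{k+1}<\frac34\rho_k$. Let $Q_k'$ be a square of side $\rho_k/8$, with sides along the eigendirections, centered at distance $\frac78\rho_k$ from $q$ in one of these directions. Choose a smooth cutoff $\varphi_k$ that equals one on $Q_k'$, is supported in $Q(\rho_k)\setminus Q(\frac34\rho_k)$, and satisfies $\|\varphi_k\|_{C^r}\le C\rho_k^{-r}$.

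Let $\ell$ be the largest integer with $e^{\chi\ell}\rho_k\le\rho_0$. Then $\ell=O(k)$, and
$$S^jQ(\rho_k)\cap Q_*=\varnothing\qquad\text{for }0<|j|\le\ell.\tag{6}$$
We separate the rotation at time zero from the future and the past by setting
$$P_j^+=B_{[1,j+1)}\Theta,\qquad P_j^-=B_{[-j,0)}^\top .$$

**Lemma A.2 (growth on small squares).**
Let $\psi$ be admissible and $\theta\le e^{-12\delta_1}$. On at least three fifths of $Q_k'$, we have $\|P_j^\pm\|\ge e^{-6\delta_1j}$ for both signs and all $j$.

*Proof.* We show that the bound for $P^+$ fails with probability at most $1/5$. The proof for $P^-$ is the same, with $S^{-1}$ and transposed matrices.

Let $\omega$ be uniform on $Q_k'$ and put $\tilde\omega=S^{\ell+1}\omega$. The laws of $\tilde\omega$ and $S\tilde\omega$ are mixtures of uniform distributions on unstable segments of length between $\rho_0/16$ and $\rho_0/8$. Hence both points avoid $Q_*$ with probability at least $9/10$.

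Obtain $\omega'$ by moving $\tilde\omega$ in the stable direction through an independent uniform distance in $[0,\rho_0]$. Its density is at most $16/\rho_0^2$. By (4), with probability at least $9/10$ we have $F_j(\omega')\le\delta_1j$ for all $j$.

Suppose that both events occur. By (5), for all $t\ge1$,
$$\|B_{[t,4t)}(\tilde\omega)\|\ge\|B_{[0,4t)}(\omega')\|-\tfrac12e^{-4\delta_1t}\ge\tfrac12e^{-4\delta_1t}.$$
Put $p(t)=\|P^+_{\ell+t}(\omega)\|$. By (6), this equals $\|B_{[0,t)}(\tilde\omega)\Theta^{\ell+1}\|$. We have $p(2)=1$, and Lemma A.1(2) with middle factor $B_{[t,2t)}(\tilde\omega)$ gives
$$p(4t)\ge\tfrac12e^{-4\delta_1t}p(2t)-\theta^t .$$
By induction, $p(2t)\ge e^{-6\delta_1t}$ for $t=1,2,4,\dots$. The assertion follows because $\|P_j^+\|$ is nonincreasing in $j$ and equals one for $j\le\ell$. ∎

### A.3 The Inductive Step

Start with $\psi_{k_0-1}=\psi_0$ for a large $k_0$. Suppose that $\psi_{k-1}$ is admissible and equals $\psi_0$ on $Q(\rho_k)$. Put $n=2^k$, and form $P_j^\pm$ with $\psi_{k-1}$. We will adjust the rotation at time zero so that the direction expanded in the past is contracted in the future.

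**Smooth versions of the singular directions.** For either sign, put
$$s_j=\operatorname{tr}(P_j^\top P_j),\qquad \Pi_j=P_j^\top P_j/s_j .$$
We have $P_{j+1}=B'P_j$, where $B'$ is a single factor, so $s_{j+1}\le s_j$. The expression $s_js_{j+1}(\Pi_{j+1}-\Pi_j)$ is a universal polynomial in the entries of $P_j$ and $B'$. It vanishes whenever $P_j$ has rank one, and is therefore divisible by $\det P_j$. This determinant is constant in $\omega$ and at most $\theta^j$.

Let $\zeta$ be smooth, zero on $[0,\frac12]$ and one on $[1,\infty)$. On $Q(\rho_k)$, define
$$\Pi=\Pi_\ell+\sum_{j=\ell}^{n-1}\zeta\bigl(e^{12\delta_1(j+1)}s_{j+1}\bigr)\,(\Pi_{j+1}-\Pi_j).$$
On the support of the $j$-th cutoff, both $s_j$ and $s_{j+1}$ are at least $\frac12e^{-12\delta_1(j+1)}$. The $C^r$ norms of $P_j$ and $B'$ grow at most exponentially in $j$, uniformly in $\theta$ and over admissible functions. Thus the $j$-th summand has $C^r$ norm at most $C(\theta e^{C_1})^j$, with $C_1$ independent of $\theta$ and $k$.

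We require $\theta e^{C_1}\le e^{-(r+1)\chi}$. Then $\|\Pi-\Pi_\ell\|_{C^r}\le C\rho_k^{r+1}$. By (6), $\Pi_\ell$ is a constant diagonal matrix close to $\operatorname{diag}(1,0)$. The angles $\alpha^\pm$ of the leading eigenvectors of $\Pi^\pm$ therefore satisfy
$$\|\alpha^\pm\|_{C^r(Q(\rho_k))}\le C\rho_k^{r+1}.$$
At the points provided by Lemma A.2, all cutoffs equal one, so $\Pi^\pm=\Pi_n^\pm$ there.

**The perturbation.** Put
$$h=\varphi_k\tan\bigl(\pi/2+\alpha^+-\alpha^--\psi_0\bigr),\qquad \psi_k=\psi_{k-1}+\arctan(zh),\qquad z\in[1,1+\theta^n].$$
Both $h$ and $\psi_k-\psi_{k-1}$ have $C^r$ norm at most $C\rho_k$.

To choose $z$, note that
$$R_{\arctan(zh)}=\frac{I+zhR_{\pi/2}}{\sqrt{1+z^2h^2}},$$
and that the denominator is at most $\sqrt2$ for large $k_0$. Apart from these denominators, a product of the new matrices is a polynomial in $z$ whose degree is at most the number of visits to $Q(\rho_k)$. Lemma A.1(1) and Fatou's lemma provide a value of $z$ with
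$$\delta(\psi_k)\le\delta(\psi_{k-1})+4\rho_k^2\log(31\,\theta^{-n})\le\delta(\psi_{k-1})+Ca_k .$$

The sequences $(\rho_k)$ and $(a_k)$ are summable. For large $k_0$, all the $\psi_k$ are therefore admissible, and they converge in $C^r$ to some $\psi$. By lower semicontinuity, $\delta(\psi)\le\delta_0$. For small $\theta$, this proves assertion 1 of Proposition 4.4.

### A.4 The Sets $Z_k$

Let $Z_k$ consist of those points of $Q_k'$ that satisfy Lemma A.2 for $\psi_{k-1}$ and do not visit $Q(\rho_k)$ at any time $0<|j|\le n$.

In eigencoordinates $(u,s)$, nonzero integer vectors satisfy $|us|\ge1/\sqrt5$. A rectangle of area $a$ with sides along the eigendirections thus contains at most $C(1+a)$ integer points. For $j>0$, the set $Q(\rho_k)\cap S^{-j}Q(\rho_k)$ consists of pieces of area at most $4\rho_k^2e^{-\chi j}$, indexed by the integer points in such a rectangle of area at most $16\rho_k^2e^{\chi j}$. Together with (6), this bounds the area of the returning points by
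$$C\rho_k^2\sum_{\ell<j\le n}(\rho_k^2+e^{-\chi j})\le C\rho_k^2(a_k+e^{-\chi\ell})=o(\rho_k^2).$$
Hence $|Z_k|\ge\frac12|Q_k'|=a_k/(128n)$ for large $k$. This proves assertion 2.

Finally, let $\omega\in Z_k$. Since $\psi-\psi_{k-1}$ is supported in $Q(\rho_k)$, the matrices $P_j^\pm(\omega)$, $j\le n$, are the same for $\psi$ and $\psi_{k-1}$. Moreover, $\psi(\omega)=\psi_k(\omega)$, so
$$|\psi(\omega)-(\pi/2+\alpha^+-\alpha^-)|\le\theta^n .$$
Let $e$ be the unit vector with angle $\alpha^-$. It is the vector most contracted by $A^{(-n)}(\omega)$, so $|A^{(-n)}(\omega)e|\le\lambda^{-n}e^{6\delta_1n}$. Since $\|A^{\pm1}\|=\lambda$, it follows that
$$|A^{(-t)}(\omega)e|\le e^{6\delta_1n}\qquad\text{for }0\le t\le n.$$
The vector $R_{\psi(\omega)}e$ is within $\theta^n$ of a unit vector $f$ most contracted by $P_n^+$. The same reasoning gives $|\lambda^{t+1}P_t^+f|\le e^{6\delta_1n}$ for $0\le t\le n$. Since $A^{(t+1)}(\omega)=\lambda^{t+1}P_t^+R_{\psi(\omega)}$ and $\theta^n=\lambda^{-2n}$, we obtain
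$$|A^{(t)}(\omega)e|\le e^{6\delta_1n}+1\le\lambda^{n/100}\qquad\text{for }|t|\le n,$$
provided that $\theta$ is small enough. This proves assertion 3. ∎

## References

[1] *Generative Adversarial Learning from Deterministic Processes.* arXiv:2605.18425 (2026).

[2] S. Ben Ovadia and F. Rodriguez Hertz. Exponential volume limits. Preprint (2023).

[3] M. Björklund, M. Einsiedler and A. Gorodnik. Quantitative multiple mixing. *J. Eur. Math. Soc.* 22 (2020).

[4] C. Bocker-Neto and M. Viana. Continuity of Lyapunov exponents for random two-dimensional matrices. *Ergodic Theory Dynam. Systems* 37 (2017).

[5] J.-R. Chazottes. Fluctuations of observables in dynamical systems: from limit theorems to concentration inequalities. arXiv:1201.3833 (2012).

[6] J.-R. Chazottes, P. Collet and B. Schmitt. Devroye inequality for a class of non-uniformly hyperbolic dynamical systems. *Nonlinearity* 18 (2005).

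[7] J.-R. Chazottes, S. Gallo and D. Takahashi. Finitary coding and Gaussian concentration for random fields. arXiv:2602.14618 (2026).

[8] J.-R. Chazottes and S. Gouëzel. Optimal concentration inequalities for dynamical systems. *Comm. Math. Phys.* 316 (2012).

[9] W. Craig and B. Simon. Subharmonicity of the Lyaponov index. *Duke Math. J.* 50 (1983).

[10] D. Dolgopyat, C. Dong, A. Kanigowski and P. Nándori. Mixing properties of generalized $T,T^{-1}$ transformations. *Israel J. Math.* 247 (2022).

[11] D. Dolgopyat, A. Kanigowski and F. Rodriguez Hertz. Exponential mixing implies Bernoulli. *Ann. of Math.* 199 (2024).

[12] S. Goldstein. Maximal coupling. *Z. Wahrsch. Verw. Gebiete* 46 (1979).

[13] M. Herman. Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Comment. Math. Helv.* 58 (1983).

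[14] A. Katok. Lyapunov exponents, entropy and periodic orbits for diffeomorphisms. *Publ. Math. IHÉS* 51 (1980).

[15] K. Marton and P. Shields. The positive-divergence and blowing-up properties. *Israel J. Math.* 86 (1994).

[16] J. Park, N. Yang and N. Chandramoorthy. When are dynamical systems learned from time series data statistically accurate? arXiv:2411.06311 (2024).

[17] M. Peligrad, S. Utev and W. B. Wu. A maximal $L_p$-inequality for stationary sequences and its applications. *Proc. Amer. Math. Soc.* 135 (2007).

[18] M. Tsujii and Z. Zhang. Smooth mixing Anosov flows in dimension three are exponentially mixing. *Ann. of Math.* 197 (2023).

[19] Q. Wang. Convergence of the least squares shadowing method for computing derivative of ergodic averages. *SIAM J. Numer. Anal.* 52 (2014).

[20] Y. Wang and J. You. Examples of discontinuity of Lyapunov exponent in smooth quasiperiodic cocycles. *Duke Math. J.* 162 (2013).

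[21] L.-S. Young. Some open sets of nonuniformly hyperbolic cocycles. *Ergodic Theory Dynam. Systems* 13 (1993).

[22] L.-S. Young. Statistical properties of dynamical systems with some hyperbolicity. *Ann. of Math.* 147 (1998).

[23] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22 (1994).

[24] *Exponentially mixing SRB measures with exponential Pesin tails are exponentially mixing of all orders.* arXiv:2612.36292 (2026).
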